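\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem*{lemmaA}{Lemma A}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A Short Proof of Global PID Stabilization\\ for Second Order Lipschitz Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zhao and Guo proved that, for each $L>0$, there is an unbounded open set of PID gains which regulate every system $\ddot x=f(x,\dot x)+u$ in $\R^n$ with $L$-Lipschitz $f$ to any constant setpoint, globally and exponentially. We prove this theorem by squaring the closed-loop equation. The cross terms add up to the derivative of a quadratic form, and the remaining squares dominate the nonlinearity. Positivity of the form is read off from the case $f=0$. No Lyapunov function has to be guessed and no matrix inequality has to be checked. The resulting set of gains is described by signs and two quadratic inequalities, and it strictly contains the original one.
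\end{abstract}

\section{Introduction}

Most industrial feedback loops are closed by a PID (proportional-integral-derivative) controller, see \citet{AH2006}. The controller is linear and has three parameters, while the plant is usually nonlinear and poorly known. A basic explanation of its success was given by \citet{ZG2016}: for a fully actuated second order system, a global Lipschitz constant of the unknown force is enough information to choose globally stabilizing gains. Their proof assigns three distinct real poles, diagonalizes the linear part, and estimates the nonlinearity in the new coordinates. A Jacobian computation then shows that the set of gains is open.

The theory has since been extended to plants described by bounds on partial derivatives, see \citet{ZG2017} and \citet{ZhangGuo2019}. The most direct proof known to us, and the closest to ours, is that of \citet{ZG2022}, who also allow non-affine inputs. They write down an explicit block matrix and show that it is positive definite. They then verify a Lyapunov matrix inequality over the family of matrices supplied by the mean value theorem. Recent work seeks exact gain regions, which requires more elaborate arguments. \citet{Zhao2026} determines the exact region for a class of $C^1$ non-affine plants of dimension at least two. \citet{XZ2025} and \citet{ZZG2026} obtain exact regions for scalar plants or under symmetry assumptions on the Jacobians.

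In this paper we return to the original theorem and give a proof consisting of one identity and one observation. The identity is the square of the closed-loop equation, which produces both the Lyapunov function and the conditions on the gains. The observation is that a quadratic form which strictly decreases along the nonzero solutions of a stable linear equation is positive definite. The proof covers every dimension, every globally Lipschitz $f$, whether differentiable or not, and every triple of gains admitted by \citet{ZG2016}.

Both devices are classical. Obtaining Lyapunov functions by integration by parts, with positivity supplied by a stable linear system, goes back at least to \citet{BW1965}; see \citet{WT1998} for the general calculus. Our contribution is to point out that the simplest instance of this method already gives the whole theorem.

Section 2 fixes the setting and Section 3 states the results, which are proved in Section 4. Section 5 concludes. The Appendix proves the one stability fact about cubics that we use.

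\section{Problem Formulation}

Let $x_1,x_2\in\R^n$ be the position and velocity of a unit mass, let $y^*\in\R^n$ be a constant setpoint, and put $e=x_1-y^*$. Under PID control the motion obeys
\begin{equation}\label{sys}
\begin{cases}
\dot x_1=x_2,\\
\dot x_2=f(x_1,x_2)+k_pe+k_i\xi+k_d\dot e,\\
\dot\xi=e.
\end{cases}
\end{equation}
The usual controller has $\xi(0)=0$, but we allow any $\xi(0)\in\R^n$. The signs are those of \citet{ZG2016}, so stabilizing gains are negative. All that is known about $f$ is that it belongs to
\[
\mathscr F_L=\bigl\{f:\R^{2n}\to\R^n \bigm| \|f(x)-f(y)\|\le L\|x-y\|\ \text{ for all }x,y\in\R^{2n}\bigr\},
\]
where $\|\cdot\|$ is the Euclidean norm, with inner product $\ip{\cdot}{\cdot}$. The right-hand side of \eqref{sys} is globally Lipschitz, so solutions are unique and exist for all $t\ge0$.

For $k_i\ne0$ the system has a unique equilibrium, and the deviation from it is
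\[
Z=\Bigl(\xi+\frac{f(y^*,0)}{k_i},\ x_1-y^*,\ x_2\Bigr)\in\R^{3n}.
\]
The problem is to choose the gains, using only $L$, so that this equilibrium is globally exponentially stable.

\section{The Main Results}

Define
\[
\Omega_L=\bigl\{(k_p,k_i,k_d)\in(-\infty,0)^3 \bigm| k_p^2-2k_ik_d>L^2,\ \ k_d^2+2k_p>L^2\bigr\}.
\]
The following is Theorem 1 of \citet{ZG2016}, with $\Omega_L$ as the set of gains.

\begin{theorem}\label{main}
For every $L>0$, the set $\Omega_L$ is open and unbounded in $\R^3$. For each $(k_p,k_i,k_d)\in\Omega_L$ there are $C,\mu>0$, depending only on the gains and $L$, such that for all $n\ge1$, $f\in\mathscr F_L$ and $y^*\in\R^n$, every solution of \eqref{sys} satisfies
\[
\|Z(t)\|\le Ce^{-\mu t}\|Z(0)\|,\qquad t\ge0.
\]
In particular, the closed loop is globally stable, and $x_1(t)\to y^*$ and $x_2(t)\to0$ exponentially.
\end{theorem}

Two design rules follow at once.

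\begin{corollary}\label{rules}
The gains belong to $\Omega_L$ in each of the following cases:
\begin{enumerate}
\item[(i)] $k_p=k_d\le-(L+2)$ and $-1\le k_i<0$;
\item[(ii)] the polynomial $s^3-k_ds^2-k_ps-k_i$ has negative real roots $\lambda_1,\lambda_2,\lambda_3$, with $\lambda_2\le-1$ and $\lambda_3\le-L$.
\end{enumerate}
\end{corollary}

\begin{remark}
Rule (ii) includes Corollary 1 of \citet{ZG2016}, where the roots are $-\epsilon$, $-1-\epsilon$ and a number below $-\max\{5L,5\}$. In rule (i), the bound $L+2$ is within $2$ of the best possible. Indeed, for $f=Lx_1$ and $f=Lx_2$ the characteristic polynomial has a coefficient $-k_p-L$ and $-k_d-L$, respectively. Exponential stability of these two systems therefore requires $k_p<-L$ and $k_d<-L$.
\end{remark}

The shorter proof loses none of the original gains. The set $\Omega_K$ of \citet{ZG2016} consists of the triples for which $s^3-k_ds^2-k_ps-k_i$ has distinct negative roots $\lambda_1,\lambda_2,\lambda_3$ satisfying $L\phi h<1$, where $\phi,h>0$ are given by
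\[
\phi^2=\frac{(\lambda_3-\lambda_2)^2+(\lambda_3-\lambda_1)^2+\lambda_3^2(\lambda_2-\lambda_1)^2}
{(\lambda_3-\lambda_1)^2(\lambda_2-\lambda_1)^2(\lambda_3-\lambda_2)^2},
\qquad h^2=3+\lambda_1^2+\lambda_2^2+\lambda_3^{-2}.
\]

\begin{proposition}\label{contain}
For every $L>0$, $\Omega_K$ is a proper subset of $\Omega_L$.
\end{proposition}

\section{Proofs of the Main Results}

\begin{proof}[\textbf{Proof of Theorem \ref{main}}]
The set $\Omega_L$ is open because it is defined by strict polynomial inequalities. It is unbounded because it contains $(-k,-1,-k)$ whenever $k\ge L+2$, as then $k^2-2k>L^2$.

Fix gains in $\Omega_L$ and write $(a,b,c)=(-k_i,-k_p,-k_d)$. Then $a,b,c>0$ and
\[
\delta:=\min\{a^2,\ b^2-2ac-L^2,\ c^2-2b-L^2\}>0 .
\]
Shift the integral state as in \citet{ZG2016}, putting $z=\xi-f(y^*,0)/a$. Then $Z=(z,z',z'')$, and \eqref{sys} becomes
\begin{equation}\label{third}
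z'''+cz''+bz'+az=g,\qquad \|g\|^2\le L^2\bigl(\|z'\|^2+\|z''\|^2\bigr),
\end{equation}
where $g=f(x_1,x_2)-f(y^*,0)$ and primes denote time derivatives.

\medskip\noindent\emph{Step 1: square the equation.}
By the product rule, the six cross terms of $\|z'''+cz''+bz'+az\|^2$ are
\begin{align*}
2c\ip{z'''}{z''}&=\bigl(c\|z''\|^2\bigr)', &
2b\ip{z'''}{z'}&=\bigl(2b\ip{z''}{z'}\bigr)'-2b\|z''\|^2,\\
2bc\ip{z''}{z'}&=\bigl(bc\|z'\|^2\bigr)', &
2ac\ip{z''}{z}&=\bigl(2ac\ip{z'}{z}\bigr)'-2ac\|z'\|^2,\\
2ab\ip{z'}{z}&=\bigl(ab\|z\|^2\bigr)', &
2a\ip{z'''}{z}&=\bigl(2a\ip{z''}{z}-a\|z'\|^2\bigr)'.
\end{align*}
Let $V(Z)$ be the sum of the six expressions in parentheses. It is a quadratic form in $Z$ whose coefficients depend only on $a,b,c$, and
\begin{equation}\label{identity}
\|g\|^2=V(Z)'+\|z'''\|^2+(c^2-2b)\|z''\|^2+(b^2-2ac)\|z'\|^2+a^2\|z\|^2 .
\end{equation}
Drop $\|z'''\|^2$ and use the bound on $g$. Every $C^3$ function $z$ satisfying \eqref{third} then obeys
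\begin{equation}\label{decay}
V(Z)'\le-\delta\|Z\|^2 .
\end{equation}

\noindent\emph{Step 2: take $g=0$.}
Multiplying $b^2>2ac$ by $c^2>2b$ gives $bc>4a>a$. By the Routh--Hurwitz criterion (Lemma A), every solution of \eqref{third} with $g=0$ has $Z(t)\to0$. Start such a solution at an arbitrary $Z_0\ne0$ and integrate \eqref{decay}:
\[
V(Z_0)\ge\delta\int_0^\infty\|Z(t)\|^2\,dt>0 .
\]
Hence $m\|Z\|^2\le V(Z)\le M\|Z\|^2$ on $\R^{3n}$ for some $m,M>0$. These constants do not depend on $n$, since $V$ is a sum of $n$ copies of one form in three variables.

\medskip
For any $f\in\mathscr F_L$, inequality \eqref{decay} now gives $V(Z)'\le-(\delta/M)V(Z)$. Therefore
\[
\|Z(t)\|\le\sqrt{M/m}\;e^{-\delta t/(2M)}\|Z(0)\|. \qedhere
\]
\end{proof}

\begin{remark}
Identity \eqref{identity} is the time-domain form of
\[
|P(i\omega)|^2=\omega^6+(c^2-2b)\omega^4+(b^2-2ac)\omega^2+a^2,\qquad P(s)=s^3+cs^2+bs+a .
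\]
Thus $\Omega_L$ expresses, coefficient by coefficient, the condition $|P(i\omega)|^2>L^2(\omega^2+\omega^4)$ of the small-gain theorem \citep{Zames1966}, although that theorem is not used.

The form $V$ itself is not new. Its matrix is
\[
\begin{bmatrix}ab&ac&a\\ ac&bc-a&b\\ a&b&c\end{bmatrix}\otimes I_n ,
\]
which is the matrix of \citet{ZG2022} with their input gain bound formally set to $1/2$; see \citet[Section 2.6]{Zhao2026}. The expression $b^2-2ac$ occurs in their gain conditions, and $c^2-2b$ occurs in the tuning rule of \citet{Zhao2026}. The difference is that our proof never examines this matrix. It needs only the fact that $V$ is a quadratic form independent of $f$.
\end{remark}

\begin{proof}[\textbf{Proof of Corollary \ref{rules}}]
In case (i), put $k=-k_p=-k_d$. Both $k_p^2-2k_ik_d$ and $k_d^2+2k_p$ are at least $k(k-2)>L^2$.

Whenever $s^3-k_ds^2-k_ps-k_i$ has three negative roots, Vieta's formulas show that the gains are negative and that
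\begin{equation}\label{vieta}
k_d^2+2k_p=\lambda_1^2+\lambda_2^2+\lambda_3^2,\qquad
k_p^2-2k_ik_d=\lambda_1^2\lambda_2^2+\lambda_1^2\lambda_3^2+\lambda_2^2\lambda_3^2 .
\end{equation}
In case (ii), both sums exceed $\lambda_3^2\ge L^2$.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition \ref{contain}}]
Take gains in $\Omega_K$. Since $\phi$ and $h$ are symmetric in $\lambda_1,\lambda_2$, we may assume $|\lambda_1|<|\lambda_2|$. Keep only the first term in the numerator of $\phi^2$. As all the roots have the same sign,
\[
L^2h^2<\phi^{-2}\le(\lambda_2-\lambda_1)^2(\lambda_3-\lambda_1)^2<\lambda_2^2(\lambda_1^2+\lambda_3^2).
\]
Using $h^2>\lambda_2^2$ gives $L^2<\lambda_1^2+\lambda_3^2$, and using $h^2>1$ gives $L^2<\lambda_1^2\lambda_2^2+\lambda_2^2\lambda_3^2$. By \eqref{vieta}, the gains lie in $\Omega_L$.

The inclusion is proper, because the gains with a triple root at $-\max\{1,L\}$ lie in $\Omega_L$ by Corollary \ref{rules}(ii), but not in $\Omega_K$.
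\end{proof}

\section{Conclusions}

We have reproved the stabilization theorem of \citet{ZG2016} for second order systems with globally Lipschitz uncertainty, with a larger set of gains. The proof uses only the product rule, the Lipschitz bound and the stability of one cubic. It dispenses with the diagonalization, norm estimates and Jacobian of the original argument, and with the mean value representation and matrix inequalities of the later ones.

We do not claim that $\Omega_L$ contains all stabilizing gains. Nor do we treat non-affine inputs or one-sided derivative bounds, for which we refer to the papers cited in Section 1. It would be interesting to know whether the exact regions found there admit equally short proofs.

\section{Appendix}

For completeness we prove the case of the Routh--Hurwitz criterion used in Step 2.

\begin{lemmaA}
If $a,b,c>0$ and $bc>a$, then all roots of $P(s)=s^3+cs^2+bs+a$ have negative real part.
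\end{lemmaA}

\begin{proof}
Since $P(-c)=a-bc<0<P(0)$, there is a root $-r$ with $0<r<c$. Then
\[
P(s)=(s+r)\bigl(s^2+(c-r)s+a/r\bigr),
\]
and a quadratic with positive coefficients has both roots in the open left half-plane.
\end{proof}

\end{document}
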